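# The Price of a Public Forecast: Conditional Regret on Large Event Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Noarov, Ramalingam, Roth and Xie (2025) showed that in online combinatorial optimization with $d$ base elements, one public forecast gives every best-responding agent regret $\widetilde O(d\sqrt{T\log|\Xi|})$ on each event of a finite family $\Xi$. We ask whether the dependence on $\Xi$ is needed when events depend only on the agent's own action. For every fixed $\gamma\in(0,1/2)$, we construct a constant number of agents in dimension $O(\log T)$ with the following property. Each agent, learning alone, can obtain regret $\sqrt T\,\mathrm{polylog}\,T$ on *all* such events at once. Yet every forecast to which they all best respond leaves one of them with regret $\Omega(T^{1-\gamma})$ on some reward sequence. The construction also shows that the bound of Noarov et al. is nearly tight. For large $d$ and $d\le N\le\min(T,2^{cd^\gamma})$, where $c=c(\gamma)>0$, a family with $\log|\Xi|=O(N\log d)$ forces regret $\Omega(d^{1-\gamma}N^{1/2-\gamma}\sqrt T)$. The same bound holds for a single agent who accesses her action set through at most $2^{cd^\gamma}$ calls to an optimization oracle.

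## 1. Introduction

Agents who face the same changing environment can learn in two ways. Each can run her own online algorithm, or a forecaster can publish one prediction per round, to which all of them best respond. The second arrangement asks far less of the agents, and recent work has found that it costs them remarkably little.

Noarov et al. (2025) establish this for *conditional regret* in online combinatorial optimization. A commuter with low conditional regret does nearly as well as any fixed route on the days when she took a bridge, on the days when she avoided downtown, and so on for every event in a family $\Xi$. Their forecaster serves many agents, touches their action sets only through an optimization oracle, and has regret proportional to $\sqrt{T\log|\Xi|}$.

When events depend on external context, a larger family can hide more independent learning problems, so some dependence on $|\Xi|$ is expected. Events defined by the agent's own actions are different, because she decides when they occur.

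---

**Question**

Is the cost of conditioning on one's own actions inherent in learning? Or does it come from sharing a forecast and relying on an oracle?

---

### 1.1. Our Contributions

**Coordination Has a Nearly Maximal Price** For each $\gamma$ we give $2^{O(1/\gamma^2)}$ agents in dimension $O_\gamma(\log T)$ such that, if all best respond to one forecast, one of them suffers regret $\Omega_\gamma(T^{1-\gamma})$ on an event defined by her actions (Theorem 2.3 and Corollary 2.6). The forecaster may know the agents and use unlimited computation. The adversary is oblivious, and there are no contexts.

**Oracle Access Has the Same Price** The same lower bound holds for one agent who makes up to $2^{cd}$ oracle calls (Theorem 2.4). In the parameter range given in the abstract, neither a public forecast nor an oracle-efficient learner can beat $d\sqrt{TN}$, where $N$ is roughly $\log|\Xi|$, by more than a factor $O_\gamma((dN)^\gamma)$ (Corollary 2.7).

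**A Lone Agent Pays Neither Price** An agent who knows her action set $\mathcal A$ can obtain regret $\widetilde O(d^2\sqrt T)$ on all $2^{|\mathcal A|}$ events defined by her actions (Theorem 2.5). The running time is polynomial in $|\mathcal A|$, which can be exponential in $d$. For the agents in dimension $O_\gamma(\log T)$, it is polynomial in $T$.

### 1.2. Scope

Our results concern large event families. For polynomially many events, the $\widetilde O(d\sqrt T)$ bound of Noarov et al. already matches the usual external regret lower bound. As in their paper, agents who use the forecast best respond to it exactly. We leave open whether two agents suffice for the separation, and whether the factor $d^2$ for a lone agent can be reduced to $d$.

### 1.3. Related Work

**Forecasting for Many Agents** Kleinberg et al. (2023), Roth & Shi (2024) and Hu & Wu (2024) give forecasts that serve unknown agents. Rivkin et al. (2026) obtain swap regret $\widetilde O(\sqrt{KT})$, up to dimension-dependent factors, for all agents with $K$ actions. This matches a lone agent's worst-case rate for long horizons. Lower bounds for high-dimensional calibration (Peng, 2025; Tang, 2027) limit one way of serving agents. Ours apply to every forecast, calibrated or not.

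**Conditional and Swap Regret** Conditional regret is a form of the wide-range regret of Lehrer (2003) and Blum & Mansour (2007). The bound of Khot & Ponnuswami (2008) grows with the logarithm of the number of deviations. Lu et al. (2025) and Hait et al. (2025) adapt to the sparsity of a deviation. For deviations that send an arbitrary half of $K$ actions to one target, all of these bounds are at least of order $\sqrt{KT}$.

Dagan et al. (2024) and Peng & Rubinstein (2024) avoid polynomial dependence on $K$ for swap regret, at the rate $T^{1-o(1)}$. Daskalakis et al. (2024) show that such a rate is necessary for linear rewards in polylogarithmic dimension. Their result is the closest to ours, but it binds a lone agent too, so it gives no price of coordination.

**Oracle Lower Bounds** Hazan & Koren (2016) show that optimization oracles do not make general expert problems tractable. For linear rewards, an oracle does suffice for $\sqrt T$ external regret (Kalai & Vempala, 2005). The linear-oracle lower bounds of Sinha (2026) and Weibel et al. (2026) concern few calls per round. Ours allows exponentially many calls.

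**Borrowed Ideas** Adversaries that traverse a tree come from the swap regret and calibration lower bounds above. Daskalakis et al. also use nearly orthogonal sign vectors, and assign each action a time before which it is unlikely to be played. Riesz products and the Gilbert–Varshamov construction are classical. Our upper bound uses random $\varepsilon$-nets (Haussler & Welzl, 1987), analyzed against an adaptive adversary in the manner of Ben-Eliezer & Yogev (2020). It also uses a running-maximum potential in the spirit of Azéma & Yor (1979), and the per-round minimax method of Lee et al. (2022).

## 2. Setting and Main Results

**Online Combinatorial Optimization** An agent has a nonempty action set $\mathcal A\subseteq2^{[d]}$. We identify sets with their indicator vectors. In rounds $t=1,\dots,T$:

1. The agent observes a context $x_t$ and chooses a distribution on $\mathcal A$.
2. The adversary sees the history and this distribution, and chooses $r_t\in[-1,1]^d$.
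3. The action $a_t$ is sampled. The agent earns $\langle a_t,r_t\rangle$ and observes $r_t$.

**Definition 2.1** (Conditional Regret). An *event* is a function $\xi(x,a)\in[0,1]$. For a target $b\in\mathcal A$ and a finite family $\Xi$ of events, let
$$\mathrm{Reg}_T(\xi,b)=\sum_{t=1}^T\xi(x_t,a_t)\langle b-a_t,r_t\rangle,\qquad \mathrm{CReg}_T(\Xi)=\max_{\xi\in\Xi,\,b\in\mathcal A}\mathrm{Reg}_T(\xi,b).$$
An *action event* is a binary event that ignores $x$. We write $\Xi_{\rm all}$ for the family of all action events.

Let $\mathrm{BR}_{\mathcal A}(\hat r)$ maximize $\langle a,\hat r\rangle$ over $\mathcal A$, with ties going to the lexicographically largest indicator vector.

**Definition 2.2** (Forecasters and Oracle Learners). A *forecaster* for action sets $\mathcal A_1,\dots,\mathcal A_n$ draws $\hat r_t\in\mathbb R^d$ as a randomized function of the past, and agent $i$ plays $\mathrm{BR}_{\mathcal A_i}(\hat r_t)$. An *oracle learner with budget $Q$* accesses $\mathcal A$ only through calls to $\mathrm{BR}_{\mathcal A}$. For every $\mathcal A$, it makes at most $Q$ calls in total and always plays in $\mathcal A$. Both know $d$, $T$ and $\Xi$, and neither is limited in computation.

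Theorems 2.4 and 4.1 of Noarov et al. give a forecaster that guarantees, for each agent, event and target,
$$\mathbb E\,\mathrm{Reg}_T(\xi,b)=O\!\left(d\sqrt{T\log(nd|\Xi|T)}+d\log(nd|\Xi|T)\right).\tag{1}$$
Their algorithm evaluates events at $O(t^2)$ points in round $t$, and one oracle call per agent suffices at each point. For one agent it is thus an oracle learner with budget $O(T^3)$, whatever the size of $\Xi$. We use (1) only for comparison.

**Theorem 2.3** (Public Forecasts). *For every $\gamma\in(0,1/2)$ there are $c>0$, $d_0$ and $n=2^{O(1/\gamma^2)}$ such that the following holds. Let $d\ge d_0$ and $d\le N\le\min(T,2^{cd})$. There are action sets $\mathcal A_1,\dots,\mathcal A_n\subseteq2^{[d]}$ and a family $\Xi$ of action events with $\ln|\Xi|\le3N\ln d$ such that, for every forecaster, some fixed reward sequence, agent $i$, event $\xi\in\Xi$ and target $b\in\mathcal A_i$ satisfy*
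$$\mathbb E\,\mathrm{Reg}_T(\xi,b)\ge c\,N^{1/2-\gamma}\sqrt T.$$

**Theorem 2.4** (Oracle Learners). *With the same parameters and the same $\Xi$, every oracle learner with budget $2^{cd}$ satisfies the same inequality for some action set, fixed reward sequence, event in $\Xi$ and target.*

For the upper bound, call $\mathcal G_a=\{\xi(\cdot,a):\xi\in\Xi\}$ the set of *slices* of $\Xi$ at $a$, and let $M=\max_a|\mathcal G_a|$. We always have $M\le|\Xi|$. For $\Xi_{\rm all}$ we have $M=2$.

**Theorem 2.5** (A Lone Agent). *For every known $\mathcal A\subseteq2^{[d]}$, finite $\Xi$ and $T\ge2$, there is an algorithm that guarantees, against every adaptive adversary,*
$$\mathbb E\,\mathrm{CReg}_T(\Xi)=O\!\left(d^2(\log T)^{3/2}\sqrt{T\log(eM)}\right).$$
*Given lists of the actions and slices, it uses $\mathrm{poly}(|\mathcal A|,M,d,T)$ operations.*

This algorithm is also a forecaster for one agent, since $a_t$ is the unique best response to $2a_t-\mathbf 1$. The following gap is therefore caused by sharing the forecast.

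**Corollary 2.6** (Price of Coordination). *For every $\gamma\in(0,1/2)$ and all large $T$, there are $2^{O(1/\gamma^2)}$ agents in dimension $O_\gamma(\log T)$ such that:*

- *each agent alone can guarantee $\mathbb E\,\mathrm{CReg}_T(\Xi_{\rm all})=O_\gamma(\sqrt T\log^{7/2}T)$, using $T^{O_\gamma(1)}$ operations;*
- *every forecaster gives some agent $\mathbb E\,\mathrm{CReg}_T(\Xi_{\rm all})\ge cT^{1-\gamma}$ on some reward sequence.*

*Proof.* Take $d=\lceil c^{-1}\log_2T\rceil$ and $N=T$ in Theorems 2.3 and 2.5. ∎

**Corollary 2.7** (Near-Tightness of (1)). *Let $d$ be large in terms of $\gamma$, and let $d\le N\le\min(T,2^{cd^\gamma})$. Then Theorem 2.3, and Theorem 2.4 with budget $2^{cd^\gamma}$, hold with the lower bound $\frac c4d^{1-\gamma}N^{1/2-\gamma}\sqrt T$. For the same $\Xi$, bound (1) is $\widetilde O_\gamma(d\sqrt{NT})$.*

*Proof.* Apply the theorems in dimension $d'=\lceil d^\gamma\rceil$. Replace each base element by $\lfloor d/d'\rfloor\ge d^{1-\gamma}/4$ consecutive copies that share its reward and are always chosen together. Leave the remaining elements unused. Summing over copies turns any forecast or query into one in dimension $d'$ with the same best responses. Every regret is multiplied by the number of copies. ∎

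## 3. Lower Bounds for Forecasters and Oracle Learners

**First Step:** We build agents who share a set $\mathcal C$ of *common* actions and who each have some *special* actions. No forecast makes more than a constant number of them play a special action.

**Second Step:** We build rewards on which anyone who mostly plays common actions has regret to a deviation $a\mapsto\phi(a)$ with $\|\phi(a)\|_1=O(\gamma\log N)$. This deviation has many targets, whereas conditional regret allows only one.

**Third Step:** We simulate $\phi$ by one random special action and one event, losing only a factor $e^{O(\gamma\log N)}$.

**Parameters** Set
$$B=2^{\lceil7/\gamma\rceil},\qquad h=\log_2(4B),\qquad\delta=\frac1{400B^{h+1}},\qquad n_0=\frac2{\delta^2},\qquad n=8n_0.$$
These depend only on $\gamma$, and $n=2^{O(1/\gamma^2)}$. Let $m=\lfloor d/2\rfloor$ and $s=\lceil\delta m\rceil$. We take $d_0$ large and $c$ small in terms of $\gamma$. In particular, $s\le2\delta m$ and $N\ge B$.

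### 3.1. Agents Who Cannot Be Steered Together

Arrange $2m$ base elements into pairs $(p,+),(p,-)$ for $p\in[m]$, ignoring a spare element if $d$ is odd. Define the *signature* $z(a)\in\{-1,0,1\}^m$ by $z(a)_p=a_{(p,+)}-a_{(p,-)}$. The common actions are
$$\mathcal C=\{a:|a|\le s\ \text{ or }\ |a|\ge2m-s\}.$$
The signature of a common action has at most $s$ nonzero entries. For $\sigma\in\{\pm1\}^m$, let $b_\sigma=\{(p,\sigma_p):p\in[m]\}$, so that $z(b_\sigma)=\sigma$.

**Lemma 3.1** (Special Actions). *There is $\varepsilon=\varepsilon(\gamma)>0$ such that, for large $m$ and $n_*=\lfloor e^{\delta^4m/32}\rfloor$, there are sets $\Sigma_1,\dots,\Sigma_{n_*}\subseteq\{\pm1\}^m$ with two properties:*

1. *Any $\lfloor\varepsilon m\rfloor$ coordinates of a uniform element of $\Sigma_i$ are independent uniform signs.*
2. *If $\sigma\in\Sigma_i$, $\sigma'\in\Sigma_j$ and $i\ne j$, then $\langle\sigma,\sigma'\rangle\le\delta^2m/2$.*

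*Proof.* Let $\nu$ be minimal with $2^\nu>\sum_{l<\lfloor\varepsilon m\rfloor}\binom ml$. Greedily choose $f_1,\dots,f_m\in\mathbb F_2^\nu$ so that none is a sum of fewer than $\lfloor\varepsilon m\rfloor$ earlier ones. Any $\lfloor\varepsilon m\rfloor$ of them are then linearly independent. Hence
$$\Sigma_0=\big\{\big((-1)^{f_p\cdot w}\big)_{p\in[m]}:w\in\mathbb F_2^\nu\big\}$$
has property 1. It is a group under the coordinatewise product $\circ$. For small $\varepsilon$ and large $m$, its size is at most $2(e/\varepsilon)^{\varepsilon m}\le e^{\delta^4m/16}$.

Let $\Sigma_i=\omega_i\circ\Sigma_0$ for independent uniform sign vectors $\omega_i$. Property 1 is preserved. Each inner product in property 2 equals $\langle\omega_i\circ\omega_j,\sigma_0\rangle$ for some $\sigma_0\in\Sigma_0$. By Hoeffding's inequality, this exceeds $\delta^2m/2$ with probability at most $e^{-\delta^4m/8}$. The union bound over pairs $\{i,j\}$ and $\sigma_0$ is at most $1/2$. ∎

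Define $\mathcal A_i=\mathcal C\cup\{b_\sigma:\sigma\in\Sigma_i\}$ for $i\le n_*$.

**Lemma 3.2** (Few Agents Leave $\mathcal C$). *For every $\hat r\in\mathbb R^d$, fewer than $n_0$ indices $i$ have $\mathrm{BR}_{\mathcal A_i}(\hat r)\notin\mathcal C$. All other indices have $\mathrm{BR}_{\mathcal A_i}(\hat r)=\mathrm{BR}_{\mathcal C}(\hat r)$.*

*Proof.* The second claim is immediate. For the first, add $(\zeta,\zeta^2,\dots,\zeta^d)$ to $\hat r$ for a tiny $\zeta>0$. This preserves all best responses and gives all sets distinct values.

Let $y_p=(\hat r_{(p,+)}-\hat r_{(p,-)})/2$, and let $V$ be half the sum of the $2m$ coordinates of $\hat r$. The value of $b_\sigma$ is $V+\langle\sigma,y\rangle$.

Let $I$ index the $s$ largest values $|y_p|$. Let $a^0$ consist of the better element of each pair in $I$. Let $a^1$ contain $a^0$ and both elements of every other pair. Both actions are common, and their average value is $V+\sum_{p\in I}|y_p|$.

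Suppose that $n_0$ agents choose special actions, and let $\bar\sigma$ be the average of their signatures. Each of these actions beats $a^0$ and $a^1$, so $\langle\bar\sigma,y\rangle>\sum_{p\in I}|y_p|$. On the other hand, Lemma 3.1 gives
$$\|\bar\sigma\|_2^2\le m/n_0+\delta^2m/2=\delta^2m.$$
Thus $\|\bar\sigma\|_1\le\delta m\le s$. Together with $\|\bar\sigma\|_\infty\le1$, this gives $\langle\bar\sigma,y\rangle\le\sum_{p\in I}|y_p|$, a contradiction. ∎

### 3.2. Rewards and a Sparse Deviation

**Environment** Let $N_0=B^k$ be the largest power of $B$ that is at most $N$. Take the complete $B$-ary tree of depth $k$, with leaves ordered from left to right. Give each nonroot node $u$ an independent uniform label $\Lambda(u)\in[m]$. For a leaf $v$, let $v_0,v_1,\dots,v_k=v$ be its path from the root, and define
$$\mu_v=\sum_{l=1}^k2^{-l}e_{\Lambda(v_l)}\in\mathbb R^m.$$
This vector is nonnegative and has $\|\mu_v\|_1\le1$.

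Let $T_0=\lfloor T/N_0\rfloor$ and $\beta=1/(4\sqrt{T_0})$. Visit the leaves in order, spending $T_0$ rounds on each. In a round $t$ of leaf $v$, draw a fresh $y_t\in\{\pm1\}^m$ with independent coordinates and mean $\beta\mu_v$. Set $r_{t,(p,\pm)}=\pm y_{t,p}$, so that $\langle a,r_t\rangle=\langle z(a),y_t\rangle$. Call these $N_0T_0$ rounds *active*. All other rewards are zero.

**The Deviation** Fix $\Lambda$ and $a\in\mathcal C$, and let $P=\{p:z(a)_p=1\}$. We use three terms.

- A nonroot node is *hit* if its label is in $P$.
- A node is *matched* if all nonroot nodes on its path from the root, itself included, are hit. The root is matched.
- A node is *near* if it lies between $1$ and $h$ levels below a matched ancestor.

Let $\mathcal T_v$ be the union of the paths from the root to $v$ and to all later leaves. Let $Y_v(a)$ be the set of nodes in $\mathcal T_v$ that are both near and hit. It contains every matched nonroot node of $\mathcal T_v$.

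The sets $Y_v(a)$ shrink as $v$ moves right, and the last has at most $k$ elements. Let $v^*$ be the first leaf with $|Y_{v^*}(a)|\le2k$. Define
$$\phi(a)_p=\begin{cases}1&\text{if $p$ labels a node of $Y_{v^*}(a)$},\\ 1/B&\text{otherwise, if $p$ labels a child of a matched node of $\mathcal T_{v^*}$},\\ 0&\text{otherwise.}\end{cases}$$
This depends only on $a$ and $\Lambda$, and not on when $a$ is played. Since $\mathcal T_{v^*}$ has at most $2k+1$ matched nodes,
$$\|\phi(a)\|_1\le\kappa:=4k+1,\qquad|\mathrm{supp}\,\phi(a)|<(2k+1)(B+1).\tag{2}$$

Write $G(a,v)=\langle\phi(a)-z(a),\mu_v\rangle$ for the gain from the deviation, and set $\alpha=2^{-k}/(2B)$.

**Lemma 3.3** (Gain). *For $a\in\mathcal C$ we always have $G(a,v)\ge-1$. If $|Y_v(a)|\le2k$, then $G(a,v)\ge0$. If in addition $v$ is not hit, then $G(a,v)\ge\alpha$.*

*Proof.* Since $z(a)\le\mathbf 1_P$ and $\mu_v\ge0$,
$$G(a,v)\ge\sum_{l=1}^k2^{-l}\big(\phi(a)-\mathbf 1_P\big)_{\Lambda(v_l)}.$$
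Term $l$ is at least $-2^{-l}$, which proves the first claim.

Suppose $|Y_v(a)|\le2k$. Then $v^*$ is no later than $v$, so the path to $v$ lies in $\mathcal T_{v^*}$. Let $v_j$ be the deepest matched node on this path. Every term with $l\le j+h$ is nonnegative. Indeed, $v_l$ is near, so if it is hit then $\phi(a)$ equals $1$ on its label.

If $j=k$, then $v$ is hit and the sum is nonnegative. If $j<k$, then $v_{j+1}$ is not hit and has a matched parent, so its term is $2^{-j-1}/B$. The terms with $l>j+h$ total at least $-2^{-j-h}=-2^{-j}/(4B)$. Hence $G(a,v)\ge2^{-j}/(4B)\ge\alpha$. ∎

An *online rule* chooses $a_t$ from the past rewards and from private randomness that is independent of the environment.

**Lemma 3.4** (The Future Is Rarely Hit). *For every online rule and every round $t$ of leaf $v$,*
$$\Pr\big[a_t\in\mathcal C,\ |Y_v(a_t)|>2k\big]\le\alpha/4,\qquad\Pr\big[a_t\in\mathcal C,\ v\text{ is hit by }a_t\big]\le1/4.$$

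*Proof.* **First bound.** Condition on the private randomness, the past rewards, and the labels on the paths to $v$ and to all earlier leaves. This fixes $a_t$, which we may assume is common. The nodes of $\mathcal T_v$ off the path to $v$ are now hit independently, each with probability at most $s/m\le2\delta$.

Explore these nodes using a queue that starts with the $k+1$ nodes on the path. To process a node, reveal one by one all unrevealed labels of off-path nodes of $\mathcal T_v$ at most $h$ levels below it. There are at most $2B^h$ of these. Add every newly revealed hit node to the queue.

By induction on depth, the exploration finds every off-path node of $Y_v(a_t)$. Indeed, such a node has a matched ancestor within $h$ levels, and that ancestor is either on the path or in $Y_v(a_t)$.

At most $k$ nodes of $Y_v(a_t)$ are on the path. So if $|Y_v(a_t)|>2k$, the exploration finds at least $k$ hits. Before the $k$th hit, at most $2k$ nodes have entered the queue. There are therefore $k$ hits among the first $4kB^h$ labels revealed. This has probability at most
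$$\binom{4kB^h}{k}(2\delta)^k\le(8eB^h\delta)^k\le(16B)^{-k}\le\alpha/4.$$

**Second bound.** Consider a modified environment in which the term $2^{-k}e_{\Lambda(v)}$ is removed from $\mu_v$. There $a_t$ is independent of $\Lambda(v)$, so the probability in question is at most $2\delta$.

Given $\Lambda$, the two laws of the past rewards differ in at most $T_0$ independent signs. For each such sign, the means differ by at most $\beta/2$ and lie in $[0,1/4]$. Bounding KL divergence by $\chi^2$ divergence, the total KL divergence is at most
$$T_0\frac{(\beta/2)^2}{1-1/16}=\frac1{60}.$$
By Pinsker's inequality, the original probability is at most $2\delta+\sqrt{1/120}<1/4$. ∎

Combining the two lemmas and using $\alpha\le1$, in each round $t$ of leaf $v$ we have
$$\mathbb E\big[\mathbb 1[a_t\in\mathcal C]\,G(a_t,v)\big]\ge\alpha\Big(\Pr[a_t\in\mathcal C]-\frac14-\frac\alpha4\Big)-\frac\alpha4\ge\alpha\Big(\Pr[a_t\in\mathcal C]-\frac34\Big).\tag{3}$$

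### 3.3. From Many Targets to One

**Events** For each labeling $\Lambda$ and each $\sigma\in\{\pm1\}^m$, define the scaled Riesz product
$$\psi_{\Lambda,\sigma}(a)=e^{-\kappa}\prod_{p=1}^m\big(1+\sigma_p\phi(a)_p\big)\quad\text{for }a\in\mathcal C,$$
and set $\psi_{\Lambda,\sigma}(a)=0$ for $a\notin\mathcal C$. By (2), its values lie in $[0,1]$.

Let $\Xi$ consist of the action events $\mathbb 1[\psi_{\Lambda,\sigma}(a)>\tau]$ over *all* labelings $\Lambda$, all $\sigma$, and all $\tau\in[0,1)$. Thus $\Xi$ reveals nothing about the labeling in use. There are at most $m^{2N_0}$ labelings, and each pair $(\Lambda,\sigma)$ gives at most $2^d$ distinct events. Hence
$$\ln|\Xi|\le2N\ln m+(m+d)\ln2\le3N\ln d.$$

Since $k\le\log_2N\le cd$, our choice of $c$ and $d_0$ ensures $(2k+1)(B+1)\le\lfloor\varepsilon m\rfloor$. Let $\sigma$ be uniform on $\Sigma_i$. By (2) and Lemma 3.1, its coordinates in $\mathrm{supp}\,\phi(a)$, together with any one further coordinate, are independent uniform signs. Therefore, for every $a\in\mathcal C$,
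$$\mathbb E_\sigma\big[\psi_{\Lambda,\sigma}(a)\,(\sigma-z(a))\big]=e^{-\kappa}\big(\phi(a)-z(a)\big).\tag{4}$$

**Proposition 3.5** (Common Actions Cause Regret). *Suppose an online rule plays in $\mathcal A_i$, and the average of $\Pr[a_t\in\mathcal C]$ over the active rounds is at least $7/8$. Then some fixed reward sequence, $\xi\in\Xi$ and $b\in\mathcal A_i$ satisfy*
$$\mathbb E\,\mathrm{Reg}_T(\xi,b)\ge\frac{N^{1/2-\gamma}\sqrt T}{256B^{3/2}}.$$

*Proof.* Draw $\sigma$ uniformly from $\Sigma_i$, independently of everything else. Let $v(t)$ be the leaf of round $t$. Given $\Lambda$ and $a_t$, the vector $y_t$ has mean $\beta\mu_{v(t)}$. By (4) and then (3),
$$\begin{aligned}\mathbb E\,\mathrm{Reg}_T(\psi_{\Lambda,\sigma},b_\sigma)&=e^{-\kappa}\beta\sum_{t\text{ active}}\mathbb E\big[\mathbb 1[a_t\in\mathcal C]\,G(a_t,v(t))\big]\\&\ge\frac{e^{-\kappa}\beta\alpha N_0T_0}{8}=\frac{N_0\sqrt{T_0}}{64eB\,(2e^4)^k}.\end{aligned}$$
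We have $(2e^4)^k\le128^k\le N_0^\gamma$, $T_0\ge T/(2N_0)$ and $N_0\ge N/B$. Since $64\sqrt2\,e<256$, the last expression is at least the claimed bound.

Finally, $\psi_{\Lambda,\sigma}=\int_0^1\mathbb 1[\psi_{\Lambda,\sigma}>\tau]\,d\tau$, and regret is linear in the event. So we can fix $\Lambda$, $\sigma$, $\tau$ and the rewards without decreasing the expectation. ∎

*Proof of Theorem 2.3.* Use the first $n=8n_0$ action sets, noting that $n\le n_*$ for large $d$. Any forecaster induces an online rule for each agent. By Lemma 3.2, at least $7/8$ of the agents play in $\mathcal C$ in every round. Some agent therefore meets the hypothesis of Proposition 3.5. ∎

*Proof of Theorem 2.4.* Run the learner with action set $\mathcal C$ on the random rewards. All its plays are common. Now draw $i$ uniformly from $[n_*]$, and run it with $\mathcal A_i$ on the same rewards and private randomness.

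By Lemma 3.2, each query of the first run has a different answer under $\mathcal A_i$ for fewer than $n_0$ indices $i$. The runs therefore coincide with probability at least $1-2^{cd}n_0/n_*$, which is at least $7/8$ for small $c$ and large $d$. Hence the hypothesis of Proposition 3.5 holds for some $i$. ∎

## 4. Conditional Regret for a Lone Agent

We now prove Theorem 2.5. Notation introduced in Section 3 is not used here.

**First Step:** An event can select exactly those actions on which the agent was unlucky, so each distinct action she uses has a cost. We let her *open* an action at one of several levels. A higher level is cheaper to open but carries a larger penalty per use. The penalty is harmless against any target that the action beats by a sufficient margin.

**Second Step:** We weight the targets by their regret and open about $2^j$ random actions at level $j$. One of these lies in the top $2^{-j}$ fraction of targets, whatever the rewards are. Basing the weights on running maxima makes them increase over time, so few actions are ever opened.

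### 4.1. The Algorithm

Let $K=|\mathcal A|$, and set
$$L=\ln(eK),\qquad D=\ln\!\big(T^2K(3T)^d\big),\qquad\ell=D\ln(eM).$$
If $T<L\ell$, the trivial bound $dT\le d\sqrt{TL\ell}$ proves the theorem. Otherwise, let $\lambda=2^J$ be the largest power of two that is at most $\sqrt{T/(L\ell)}$, and set
$$\theta_j=\frac{2^j}\lambda\quad(0\le j\le J),\qquad\rho=\frac{2J+4}\lambda,\qquad\eta=\frac L{\rho T}.$$
Then $\theta_j\le1$ and $\eta\le\frac14\sqrt{L/(\ell T)}$. In particular, $\eta\le1/4$ and $16\eta^2T\le L$.

**Slots** A *slot* is a pair $(a,j)$ with $a\in\mathcal A$ and $0\le j\le J$. Playing the slot means playing $a$. For a target $b$ and $g\in\mathcal G_a\cup\{0\}$, let $R_t(a,j,b,g)$ be the sum of $g(x_{t'})\langle b-a,r_{t'}\rangle/d$ over the rounds $t'\le t$ in which $(a,j)$ was played.

Let $\bar g_t(a,j,b)\in[0,1]$ be the average of $g(x_t)$ over $g\in\mathcal G_a\cup\{0\}$, with weights proportional to $e^{\theta_jR_{t-1}(a,j,b,g)}$. Define the surrogate regret
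$$f_t(a,j,b;r)=\bar g_t(a,j,b)\Big(\frac{\langle b-a,r\rangle}d+\theta_j\Big)\in[-2,2].$$

**Target Weights** Let $F_t(b)$ be the sum of $f_{t'}(a_{t'},j_{t'},b;r_{t'})$ over the slots played in rounds $t'\le t$. Let $F_t^*(b)=\max_{0\le t'\le t}F_{t'}(b)$, and define
$$w_t(b)=e^{\eta F_t^*(b)},\qquad\widetilde w_t(b)=e^{\eta(2F_t(b)-F_t^*(b))}\le w_t(b),\qquad Z_t=\sum_bw_t(b).$$
Finally, let $q_t=w_{t-1}/Z_{t-1}$ and $Q_t(a)=\max_{1\le t'\le t}q_{t'}(a)$, with $Q_0=0$.

---

**Algorithm 1** Conditional Regret for a Lone Agent

All slots start closed. In each round $t$:

1. Open each closed slot $(a,j)$ independently with probability $1-\exp\!\big(-D2^j(Q_t(a)-Q_{t-1}(a))\big)$.
2. Observe $x_t$. Find a distribution $\pi_t$ on the open slots such that
$$\max_{r\in[-1,1]^d}\ \mathbb E_{(a,j)\sim\pi_t}\sum_b\widetilde w_{t-1}(b)f_t(a,j,b;r)\le\rho Z_{t-1}.\tag{5}$$
If there is none, *halt*: freeze all variables and play arbitrarily from now on.
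3. Play $(a_t,j_t)\sim\pi_t$, observe $r_t$, and update.

---

The expression in (5) is affine in $r$. Finding $\pi_t$ is therefore a linear program of polynomial size, which gives the claimed operation count.

### 4.2. Analysis

**Lemma 4.1** (Some Level Is Cheap). *Let $q$ be a distribution with full support on $\mathcal A$, and let $U:\mathcal A\to\mathbb R$ satisfy $\max U-\min U\le1$. Let $\tau_j$ be the largest value of $U$ with $q(U\ge\tau_j)\ge2^{-j}$. Then some $j\in\{0,\dots,J\}$ satisfies*
$$\mathbb E_{b\sim q}\big(U(b)-\tau_j+\theta_j\big)^+\le(2J+3)/\lambda.$$

*Proof.* Choose $j$ to maximize $\tau_j-\theta_j$. If $U(b)\le\tau_l$, the integrand is then at most $\theta_l$. Also, $q(U>\tau_l)<2^{-l}$ for every $l$. Split the targets as follows.

- Those with $U(b)\le\tau_0$ contribute at most $\theta_0=1/\lambda$.
- For each $1\le l\le J$, those with $\tau_{l-1}<U(b)\le\tau_l$ contribute at most $2^{1-l}\theta_l=2/\lambda$.
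- Those with $U(b)>\tau_J$ contribute at most $2^{-J}(1+\theta_J)=2/\lambda$. ∎

*Proof of Theorem 2.5.* **Step 1: The algorithm rarely halts.** Let $\mathcal H$ be the family of nonempty sets $\{a\in\mathcal A:\langle a,r'\rangle\ge\tau\}$, where $\tau$ is real and $r'\in[-1,1]^d$ has coordinates in $\frac1T\mathbb Z$. Then $|\mathcal H|\le K(3T)^d$. For $H\in\mathcal H$ and a level $j$, let
$$X_t=\mathbb 1\big[\text{no slot in }H\times\{j\}\text{ is open after line 1 of round }t\big]\cdot\exp\Big(D2^j\sum_{a\in H}Q_t(a)\Big).$$
By line 1 of the algorithm, this is a nonnegative martingale with $X_0=1$. By Ville's inequality, it ever reaches $e^D$ with probability at most $e^{-D}$. There are at most $e^D/T$ pairs $(H,j)$. So with probability at least $1-1/T$, the following holds in every round that the algorithm reaches: each $H\in\mathcal H$ with $q_t(H)\ge2^{-j}$ contains an action open at level $j$.

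Suppose this holds in round $t$, and fix $r$. Round $r$ to the nearest grid point $r'$, and apply Lemma 4.1 to $q_t$ and $U(b)=\langle b,r'\rangle/d$. For the resulting $j$, there is an open slot $(a,j)$ with $U(a)\ge\tau_j$. Since $0\le\widetilde w_{t-1}\bar g_t\le w_{t-1}$,
$$\sum_b\widetilde w_{t-1}(b)f_t(a,j,b;r)\le\sum_bw_{t-1}(b)\Big[\big(U(b)-\tau_j+\theta_j\big)^++\frac1T\Big]\le\rho Z_{t-1}.$$
The minimax theorem now gives a distribution satisfying (5). Thus the algorithm halts with probability at most $1/T$, which adds at most $d$ to the expected regret. From now on we count only the rounds before halting.

**Step 2: The surrogate regret is small.** Let $\Phi_t=\sum_b(w_t(b)+\widetilde w_t(b))$, and abbreviate $f(b)=F_t(b)-F_{t-1}(b)$. We claim that
$$w_t(b)+\widetilde w_t(b)\le w_{t-1}(b)+\widetilde w_{t-1}(b)e^{2\eta f(b)}.$$
If the running maximum does not change, this is an equality. Otherwise the left side is $2e^{\eta F_t(b)}$, and the claim is the AM–GM inequality.

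Since $|2\eta f(b)|\le1$, we have $e^{2\eta f(b)}\le1+2\eta f(b)+16\eta^2$. Using (5) and $Z_{t-1}\le\Phi_{t-1}$,
$$\mathbb E[\Phi_t\mid\text{past}]\le(1+2\eta\rho+16\eta^2)\Phi_{t-1}.$$
Hence $\mathbb E Z_T\le\mathbb E\Phi_T\le2Ke^{3L}$. By Jensen's inequality,
$$\mathbb E\max_bF_T(b)\le\frac{4L}\eta=4\rho T,\qquad\mathbb E\ln\frac{Z_T}K\le4L.\tag{6}$$

**Step 3: Few slots are opened.** The weights $w_t$ are nondecreasing in $t$, so
$$Q_{t+1}(a)-Q_t(a)\le\big(q_{t+1}(a)-q_t(a)\big)^+\le\frac{w_t(a)-w_{t-1}(a)}{Z_t}.$$
Summed over $a$, the right side is $1-Z_{t-1}/Z_t\le\ln(Z_t/Z_{t-1})$. Thus $\sum_aQ_T(a)\le1+\ln(Z_T/K)$, which has expectation at most $5L$ by (6). By line 1 of the algorithm, the expected number of slots opened at level $j$ is at most $5LD2^j$.

**Step 4: The surrogate controls all events.** Fix a slot $(a,j)$ and a target $b$, and consider
$$\frac1{\theta_j}\ln\sum_{g\in\mathcal G_a\cup\{0\}}e^{\theta_jR_t(a,j,b,g)}.$$
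This quantity bounds every $R_t(a,j,b,g)$ from above, and it is initially at most $\theta_j^{-1}\ln(eM)$. It changes only when the slot is played. In that case it grows by at most $f_t(a,j,b;r_t)$. To see this, use $\ln x\le x-1$ together with
$$e^{\theta gy}\le1+\theta gy+\theta^2g\qquad\text{for }\theta,g\in[0,1],\ |y|\le1.$$

For any $\xi\in\Xi$, the quantity $\mathrm{Reg}_T(\xi,b)/d$ is the sum of $R_T(a,j,b,\xi(\cdot,a))$ over the open slots. Therefore, for all $\xi$ and $b$ simultaneously,
$$\frac{\mathrm{Reg}_T(\xi,b)}d\le F_T(b)+\ln(eM)\sum_{(a,j)\text{ open}}\frac\lambda{2^j}.$$
Taking the maximum and then the expectation, and applying Steps 1–3,
$$\frac{\mathbb E\,\mathrm{CReg}_T(\Xi)}d\le4\rho T+5(J+1)\lambda L\ell+1\le(21J+37)\sqrt{TL\ell}+1.$$
Finally, $J\le\log_2T$, $L\le d+1$ and $\ell=O(d\log T\log(eM))$, which gives the theorem. ∎
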